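# How Far Restricted Causal Inference Can Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted causal inference conditions on at most $k$ variables, so it reads only the margins of $k+2$ variables. Suppose that a method knows these margins exactly and may never assert a false independence on $k$-faithful input, hidden variables being allowed. We ask how large the smallest separator of a pair can be if the method asserts an independence between them. We take the best case over all structures with $n$ visible $q$-state variables, with generic parameters and with at least $q^n$ states for each hidden variable. For fixed $k$ and $q$, the answer is exactly $k$ if $k\le1$. If $k\ge2$, it is $\Theta(n)$ for binary variables and $\Theta(\log n)$ for $q\ge3$. If $k\ge 3$ and $q\ge3$, it is $(k+2)\log_{q-1}n+O(1)$.

## 1 Introduction

Belief networks with hidden variables are commonly recovered from data by tests of conditional independence [13]. Tests with large conditioning sets are numerous and unreliable. Kłopotek's algorithm r(k)CIA [4] therefore conditions on at most $k$ variables, as do the later algorithms of [5], [12] and [14]. The price is redundant edges: a pair whose smallest separator has more than $k$ elements passes every test of dependence.

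These algorithms reduce each margin of $k+2$ variables to a few yes-or-no verdicts. One may hope to remove redundant edges by using the margins themselves. Limited margins are known to leave some structures indistinguishable [1], [2], but such examples do not say how much can be gained on other networks.

This paper determines the largest possible gain, up to a constant factor in every case and up to an additive constant in most. For $k\le1$ there is generically none. For $k\ge2$ we construct networks whose margins prove an independence with a much larger smallest separator. Its size is linear in the number of variables when they are binary. With three or more states it is logarithmic, and we show that no method can do better generically. The assumptions are stated in Section 2.

## 2 Basic Definitions

We refer to [11] and [13] for dags and d-separation. A *network* is a finite dag $G$ with a set $V$ of $n\ge k+2$ visible variables, each with states $0,\dots,q-1$, and possibly some hidden variables with finite state sets. A *parameter* $\theta$ gives each vertex $v$ a kernel $\theta_v$, its conditional distribution given its parents. The resulting distribution on $V$ is $P$, and $P_W$ is its margin on $W$.

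We write $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The ancestor set $\mathrm{An}(X)$ includes $X$. For an ancestral set $U$, the moral graph $M(U)$ is the union of the cliques $\mathrm{fa}(v)$, $v\in U$. A *trek* is a path without colliders. We write $\perp_G$ for d-separation and use three standard facts.

- $X\perp_G Y\mid Z$ iff $Z$ separates $X$ from $Y$ in $M(\mathrm{An}(X\cup Y\cup Z))$ [7]. Separation in the moral graph of a larger ancestral set is therefore sufficient.
- d-separation implies independence. It satisfies symmetry, decomposition, weak union, contraction, intersection and composition [11].
- If every variable has at least two states, then for almost every $\theta$ all independences are d-separations [8].

As in [8], we often use that a nonzero polynomial vanishes only on a null set.

The following notions are specific to our question.

**(i)** $P$ is *$k$-faithful* to $G$ [5] if, for visible $x,y$ and $S\subseteq V\setminus\{x,y\}$ with $|S|\le k$, independence of $x$ and $y$ given $S$ is equivalent to $x\perp_G y\mid S$. It is *faithful* if this holds without the bound on $|S|$.

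**(ii)** A *$k$-rival* of $P$ is a distribution on $V$ that has the same margins as $P$ on all sets of $k+2$ variables, and is generated by some network to which it is $k$-faithful.

**(iii)** The *depth* of a visible pair $a,b$ is the smallest size of a visible set that d-separates them. It is defined only if such a set exists.

**(iv)** The pair is *$k$-removable at $P$* if there is a set $Z\subseteq V\setminus\{a,b\}$ such that $a$ and $b$ are independent given $Z$ in every $k$-rival of $P$.

**(v)** The *reach* $\rho_k(n,q)$ is the largest depth of a pair that is $k$-removable for a non-null set of parameters. The maximum is over all networks with $n$ visible $q$-state variables whose hidden variables, if any, have at least $q^n$ states.

A method that reads only the margins cannot tell $P$ from its rivals. If it never asserts a false independence on $k$-faithful input, it can thus assert one only for removable pairs. Conversely, asserting the independences common to all rivals is always safe on such input. On faithful input, the edge-deletion step of r(k)CIA removes exactly the pairs of depth at most $k$. Two variables with $k$ common parents show that $\rho_k(n,q)\ge k$.

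**Theorem.** *Fix $k\ge0$ and $q\ge2$. The $O(1)$ terms depend only on $k$ and $q$.*

*(a) If $k\le1$, then $\rho_k(n,q)=k$.*

*(b) If $k\ge2$ and $q=2$, then $n/17-O(1)\le\rho_k(n,q)\le n-2$.*

*(c) If $k\ge3$ and $q\ge3$, then $\rho_k(n,q)=(k+2)\log_{q-1}n+O(1)$.*

*(d) If $k=2$ and $q\ge3$, then $4\log_q n-O(1)\le\rho_k(n,q)\le4\log_{q-1}n+O(1)$.*

The lower bounds are attained without hidden variables and for almost every parameter. The proofs also give (b), (c) and (d) when rivals are required to be faithful.

## 3 The Construction

We use two components.

**Readers.** Let $Z$ and $D$ be disjoint sets of even size $s$. List $Z\cup D$ as $c_1,\dots,c_{2s}$, with $c_j\in Z$ iff $j\equiv2,3\pmod4$. A *reader* of $(Z,D)$ is a chain of $4s$ new variables
$$v_1\to w_1\to v_2\to w_2\to\dots\to v_{2s}\to w_{2s}$$
together with the edges $c_j\to w_j$. Its *output* is $w_{2s}$.

**Probe forests.** A *probe forest* is a rooted forest of new variables. Each node $y$ has a *label* $X_y$, a set of at most $k-1$ old variables. The parents of $y$ are $X_y$ and its predecessor in the forest, if there is one. We need two shapes.

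- The *full forest* on a set $X$ has one level for each variable of $X$, labelled by that variable. It has $q$ roots, and each node above the last level has $q$ children. Its size is $q+\dots+q^{|X|}\le2q^{|X|}$.
- The *thin forest* on blocks $B_1,\dots,B_\ell$, each of $c$ variables, has $\ell$ levels, labelled $B_\ell,\dots,B_1$ in this order. The first level has $(q-1)^2$ *inner* nodes and $q^c$ *outer* nodes. Each inner node above the last level has $(q-1)^2$ inner and $q^c$ outer children. Outer nodes have no children. The size is
$$\big((q-1)^2+q^c\big)\sum_{h=0}^{\ell-1}(q-1)^{2h}.$$

Each of our networks consists of a *core*, containing a pair $a,b$, and probe forests whose labels lie in a subset $W$ of the core.

**A) For $k\ge2$, $q=2$ and even $s$.**

1. Take three sets $Z,D,E$, each of $s$ parentless variables.
2. Add a first reader, of $(Z,D)$, with output $u$. Add a second reader, of $(Z,E)$, with output $u'$. Both read $Z$ in the same order.
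3. Add $a$ with parents $D\cup\{u'\}$ and $b$ with parents $E\cup\{u\}$. This completes the core. Put $W=\{a,b,u,u'\}\cup Z$.
4. Attach a full forest on $\{a,b,u,u'\}$ and two thin forests on the singletons of $Z$, taken in reading order.

There are $17s+32$ variables.

**B) For $k\ge3$, $q\ge3$ and $s=2(k+2)\ell$.**

1. Take a parentless variable $a$, a set $Z$ of $s$ variables with sole parent $a$, and a set $D$ of $s$ parentless variables.
2. Add a reader of $(Z,D)$ with output $u$, and add $b$ with parents $D\cup\{u\}$. This completes the core. Put $W=\{a,b\}\cup Z$.
3. Split $Z$ into the blocks $\{c_{4i-2},c_{4i-1}\}$. Split the blocks into $k+2$ consecutive runs of $\ell$ blocks.
4. Attach a thin forest on each run except the first. For the first run, attach a forest with $q^2$ roots labelled $\{a,b\}$, and hang a copy of that run's thin forest below each root.

There are $O((q-1)^{2\ell})$ variables.

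**C) For $k=2$, $q\ge3$ and $s=4\ell-2$.**

1. The core $W$ consists of $a$, $b$ and a set $Z$ of $s$ parentless common parents.
2. Split $W$ into four sets of size $\ell$ and attach a full forest on each.

There are $O(q^\ell)$ variables.

In each case we take $s$ as large as $n$ allows and pad with isolated variables, regarded as extra roots with empty labels. The values of $s$ are then the lower bounds in (b), (c) and (d).

## 4 Differences to r(k)CIA and Later Work

The algorithms of Kłopotek [4], Spirtes [12] and Kocaoglu [5] use only test verdicts. Kocaoglu shows that, in a dag without hidden variables, all pairs of depth above $k$ can be joined by directed or bidirected edges without changing any separation of order at most $k$ [5, Lemma 3.6]. Once hidden common causes are admitted, verdicts therefore cannot remove the pair $a,b$ of Section 3 when $s>k$.

Wienöbst and Liśkiewicz [14] do remove some deeper pairs by verdicts alone, but they assume that there are no hidden variables. Our rivals may have any number of them.

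Budroni, Miklin and Chaves [1] give a criterion for causal structures to be indistinguishable from given margins. The preprint [2, Section 6] exhibits faithful distributions with equal margins and different graphs, obtained by adding an interaction of high order. This is the closest precedent we know for Section 6. There we must treat every dag, including those in which probes expose such interactions.

Three tools are borrowed. Inverting the known kernel of a proxy variable appears in [6]. A reader is a probabilistic automaton [10], here with position-dependent transitions. Perturbing kernels by zero-sum terms that are correlated through a hidden parent is a technique of Evans [3].

## 5 Properties of the Construction

Let $\mathcal F(X)$ be the space of real functions of the states of $X$. A product of function spaces means the span of the products of their members.

**Lemma 1.** *Let $P$ be faithful to a dag $G$ without hidden variables. Let $P'$ be a $k$-rival, $k$-faithful to its generating dag $G'$. If $|S|\le k$ and $X\perp_G Y\mid S$, then $X\perp_{G'}Y\mid S$. In any topological order of $G$, a vertex $v$ with at most $k$ parents has the conditional law $\theta_v$ under $P'$, given its predecessors.*

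*Proof.* For $x\in X$ and $y\in Y$, the two distributions agree on $\{x,y\}\cup S$. Hence $x\perp_{G'}y\mid S$, and composition gives the first claim. For the second, take $S=\mathrm{pa}(v)$ and use that the margins on $\mathrm{fa}(v)$ agree. ∎

Given functions $f_y\in\mathcal F(X_y)$ on the nodes of a probe forest, let $F_y$ be their product along the path from the root to $y$. The forest *covers* a space if, for some choice of the $f_y$, the space lies in the span of the $F_y$. Indicator functions show that the full forest on $X$ covers $\mathcal F(X)$.

**Lemma 2.** *Let $G$ consist of a core and $r\le k+2$ probe forests with labels in $W$. Suppose that each positive core parameter determines a strictly positive $\pi\in\mathcal F(W)$ and a space $\mathcal L\subseteq\mathcal F(W)$, where $\pi$ and a finite spanning set of $\mathcal L$ depend polynomially on the parameter. Suppose also that*

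1. *$\mathcal L\subseteq\mathcal L_1\cdots\mathcal L_r$ for some spaces $\mathcal L_j$ covered by the respective forests;*
2. *whenever $P$ is faithful, every $k$-rival has $P'_W\in\pi\mathcal L$.*

*Then for almost every parameter, every $k$-rival has $P'_W=P_W$.*

*Proof.* Let $P$ be faithful. By Lemma 1, $P'$ is its own core margin multiplied by the true probe kernels. Consider the margins on all tuples $(y_1,\dots,y_r)$ with one node from each forest. They are the image of $P'_W$ under a linear map $\Phi$, whose entries are polynomials in the probe kernels. Since $P$ is its own rival, $P'_W-P_W$ lies in $\pi\mathcal L\cap\ker\Phi$. It suffices to show that $\Phi$ is almost always injective on $\pi\mathcal L$.

Fix the core parameter, and choose functions $f_y$ that witness condition 1. Temporarily allow kernels with arbitrary real entries summing to one. Let $y$ take state $1$ with weight $f_y$ if it is a root or its predecessor is in state $1$, and with weight $0$ otherwise. Put the remaining weight on state $0$.

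The coordinates of $\Phi h$ now include all the sums $\sum hF_{y_1}\cdots F_{y_r}$ over the states of $W$. If $g\in\mathcal L$ and $\Phi(\pi g)=0$, condition 1 gives $\sum\pi g^2=0$, so $g=0$.

Some maximal minor of $\Phi$ on $\pi\mathcal L$ is therefore a nonzero polynomial on the affine hull of the probe kernels. It is nonzero for almost all stochastic kernels. Injectivity is a condition on ranks of polynomial matrices, hence measurable, and Fubini's theorem completes the proof. ∎

The next lemma is the source of the base $q-1$.

**Lemma 3.** *In a reader of $(Z,D)$ with output $u$, split $Z$ in reading order into blocks $B_1,\dots,B_m$. Let these be either the singletons or the pairs $\{c_{4i-2},c_{4i-1}\}$. There are spaces $\mathcal A_i\subseteq\mathcal F(B_i)$, each spanned by $(q-1)^2$ functions polynomial in the kernels, such that every function $z\mapsto P(u\mid d,z)$ lies in $L[1,m]$, where*
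$$L[i,j]=\sum_{h=i}^{j}\mathcal F(B_h)\,\mathcal A_{h+1}\cdots\mathcal A_j .$$
*The thin forest on $B_i,\dots,B_j$ covers $L[i,j]$. Also $L[i,j]\subseteq L[i,h]\,L[h+1,j]$ for $i\le h<j$.*

*Proof.* Describe the law of a chain variable, given the inputs, by the vector $p$ of its first $q-1$ probabilities. The stretch of the chain that reads $B_i$ acts by an affine map $p\mapsto A_ip+\beta_i$ with entries in $\mathcal F(B_i)$. The other stretches act by affine maps that do not depend on $z$.

Let $\mathcal A_i$ be the span of the entries of $A_i$. We have $L[1,i]=\mathcal F(B_i)+L[1,i-1]\mathcal A_i$, and these spaces contain the constants. By induction, the coordinates of $p$ lie in $L[1,i]$ after $B_i$ has been read.

In the thin forest, give the inner nodes the entries of the appropriate matrix and the outer nodes the indicator functions. This covers $L[i,j]$. The last inclusion holds because $L[i,h]$ contains the constants and $L[h+1,j]$ contains $\mathcal A_{h+1}\cdots\mathcal A_j$. ∎

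We now prove the lower bounds. For each network we show that $a,b$ have depth at least $s$, that $W\setminus\{a,b\}$ separates them, and that Lemma 2 applies. Then $P'_W=P_W$, so the pair is removable.

In each case $\mathrm{An}(a,b)$ is the core. In the moral graph of a reader, the $s$ disjoint paths
$$c_{2i-1}-w_{2i-1}-v_{2i}-c_{2i}$$
match $D$ with $Z$.

**Network A.** The two matchings give $s$ internally disjoint paths from $a$ through $D$, $Z$ and $E$ to $b$. So the depth is at least $s$. Deleting $Z\cup\{u,u'\}$ leaves $a$, $D$ and the rest of the first reader on one side, and $b$, $E$ and the rest of the second on the other.

Let $O$ be the core without $a$ and $b$. It is ancestral and its vertices have at most two parents, so $P'_O=P_O$ by Lemma 1. We claim that
$$a\perp_{G'}O\setminus\mathrm{pa}(a)\mid\mathrm{pa}(a).\tag{1}$$

The first reader lies outside $\mathrm{An}(a)$. In $M(\mathrm{An}(a))$, the single vertex $u'$ separates $\{a\}\cup D$ from everything else. Lemma 1 and weak union give (1) with $O$ replaced by $Y=\mathrm{An}(a)\setminus\{a\}$.

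Now add the vertices $c$ of the first reader to $Y$ in chain order. In $G$, the at most two parents of $c$ separate it from the rest of $Y\cup\{a\}$. Lemma 1 and weak union give $c\perp_{G'}a\mid Y$, and contraction extends the claim to $Y\cup\{c\}$. This proves (1), and the same argument applies to $b$.

By weak union, decomposition and composition, $\{a,b\}\perp_{G'}Z\mid D\cup E\cup\{u,u'\}$. Hence
$$P'(a,b,u,u',z)=P(z)\sum_{d,e}P(d)P(e)\,P'(a,b\mid d,e,u,u')\,P(u\mid d,z)\,P(u'\mid e,z).$$
Let $L$ and $L'$ be the spaces $L[1,s]$ of the two readers, with singleton blocks. Lemma 2 applies with $\pi=P(z)$ and $\mathcal L=\mathcal F(\{a,b,u,u'\})\,L\,L'$.

**Network B.** The matching gives $s$ internally disjoint paths from $a$ to $b$. The neighbours of $a$ in the moral graph of the core are exactly $Z$. So $Z$ separates the pair and the depth is $s$.

Every core vertex except $b$ has at most two parents, so $P'$ and $P$ agree on the core without $b$.

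Let $O$ be the core without $\{a\}\cup\mathrm{fa}(b)$. Each $t\in O$ has at most three neighbours in the moral graph of the core, and none of them is $b$:

- a vertex $c_j\in Z$ has $a,v_j,w_j$;
- a vertex $v_j$ has $c_j,w_j$ and, if $j>1$, $w_{j-1}$;
- a vertex $w_j$ with $j<2s$ has $v_j,c_j,v_{j+1}$.

These neighbours separate $t$ from the rest of the core. Since $k\ge3$, Lemma 1 and weak union show that $t$ and $b$ are separated in $G'$ by all the other core vertices. Intersection gives $b\perp_{G'}O\mid\{a,u\}\cup D$. Hence
$$P'(a,b,z)=P(a,z)\sum_{d,u}P(d)\,P'(b\mid a,d,u)\,P(u\mid d,z).$$
Take $\pi=P(a,z)$ and $\mathcal L=\mathcal F(\{a,b\})\,L[1,s/2]$. The last inclusion of Lemma 3 distributes this space over the $k+2$ forests, so Lemma 2 applies.

**Network C.** The depth is $s$, with separator $Z$. Lemma 2 applies with $\pi=1$ and $\mathcal L=\mathcal F(W)$.

This proves all the lower bounds. The upper bound in (b) is trivial.

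## 6 Limits of Every Restricted Method

### 6.1 Three or more states

The upper bounds in (c) and (d) follow from the next proposition by taking logarithms.

**Proposition 4.** *Let $q\ge3$, and let every hidden variable of $G$ have at least $q^n$ states. Let $a,b$ have depth $s$, where*
$$(q-2)^2(q-1)^s>\binom n{k+2}q^{k+2}.\tag{2}$$
*Then for almost every $\theta$ there is a $k$-rival that is faithful to a dag in which $a,b$ are adjacent or have a hidden common parent. In particular, the pair is not $k$-removable.*

*Proof.* Name the pair so that $b\notin\mathrm{An}(a)$. There are two cases.

- If $a\in\mathrm{An}(b)$, form $G'$ by adding $a\to b$. Put $N=\{b\}$ and $J=\{a\}$.
- Otherwise, form $G'$ by adding a hidden common parent of $a$ and $b$. Put $N=\{a,b\}$ and $J=\mathrm{fa}(a)$.

Let $I=J\cup\mathrm{fa}(b)$.

*Step 1: perturbations.* Let $\Delta$ be the space of functions in $\mathcal F(I)$ that sum to zero over each variable of $N$. For $\delta\in\Delta$, let $\mu_\delta$ be the margin on $V$ of $\delta\prod_{v\notin N}\theta_v$.

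For positive $\theta$ and small $\varepsilon>0$, the distribution $P+\varepsilon\mu_\delta$ is generated by $G'$. In the first case, use the kernel $\theta_b+\varepsilon\delta$. In the second, write $\delta=\sum_{i=1}^rf_ig_i$, where $f_i\in\mathcal F(\mathrm{fa}(a))$ sums to zero over $a$ and $g_i\in\mathcal F(\mathrm{fa}(b))$ sums to zero over $b$. Let the new parent be uniform on the pairs $(i,\sigma)$ with $\sigma=\pm1$, and use the kernels $\theta_a+\sigma\sqrt{r\varepsilon}\,f_i$ and $\theta_b+\sigma\sqrt{r\varepsilon}\,g_i$. Their product averages to $\theta_a\theta_b+\varepsilon\delta$.

*Step 2: paths.* Call a visible separation $x\perp_G y\mid Z$ *lost* if it fails in $G'$. Fix a lost separation, and put $W=\{x,y\}\cup Z$ and $U=\mathrm{An}(W)$. We claim that $M(U)$ contains $s+2$ paths from $I$ to $W$ such that

- no two share a visible vertex;
- each meets $I$ only in its first vertex and $W$ only in its last;
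- one ends in $x$ and one ends in $y$.

Passing to $G'$ changes no ancestor relation among old vertices. Any new connection in the moral graph runs between the cliques $J$ and $\mathrm{fa}(b)$, and it arises only if $a,b\in U$. So $a,b\in U$. Let $C_x$ and $C_y$ be the components of $x$ and $y$ in $M(U)-Z$. After exchanging $x$ and $y$ if necessary,
$$\emptyset\ne J\setminus Z\subseteq C_x,\qquad\emptyset\ne\mathrm{fa}(b)\setminus Z\subseteq C_y.$$

Apply Menger's theorem [9] in $M(\mathrm{An}(a,b))$, giving hidden vertices unlimited capacity. It yields $s$ paths from $b$ to $a$, no two sharing a visible interior vertex. Each leaves $b$ through a parent, and in the second case each enters $a$ through a parent. Since $C_x\ne C_y$, each has an interior vertex in $Z$. Delete $b$ from each path and stop it at its first vertex in $W$.

Add a directed path from $b$ to $W$, also stopped at its first vertex in $W$. It meets $\mathrm{An}(a,b)$ only in $b$. We now have $s+1$ paths inside $C_y\cup Z$ with no visible vertex in common.

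If none ends in $y$, follow a path in $C_y$ from $y$ towards $\mathrm{fa}(b)$. At the first vertex that lies on one of our paths, divert that path to $y$. If there is no such vertex, use the whole new path, reversed, in place of an old one.

Finally, add a path in $C_x$ from $J$ to $x$, and let every path start at its last vertex in $I$. This proves the claim.

*Step 3: rank.* Write $P(i,j,z)$ for the probability that $x=i$, $y=j$ and $Z=z$. Let $\Lambda_\theta(\delta)$ be the vector of derivatives, in direction $\mu_\delta$, of all the minors
$$P(1,1,z)P(i,j,z)-P(i,1,z)P(1,j,z).$$
It is linear in $\delta$ and polynomial in $\theta$. We exhibit one $\theta$ at which its rank is at least $(q-2)^2(q-1)^s$. The same bound then holds almost everywhere.

For a vertex of $U$ that lies on $r$ of the paths, designate $(q-1)^r$ nonzero states as *working*. A working state encodes one *message* in $\{1,\dots,q-1\}$ for each of these paths. Visible vertices have $r\le1$, and if $r=1$ we let the state be the message. Hidden vertices have enough states because $r\le s+2\le n$.

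Assign each path edge to a vertex $v\in U$ whose family contains it. No path edge lies inside $I$, so $v\notin N$.

Fix a small $\gamma>0$. For $v\in U$, give a working state probability $\gamma$ if all parents are working and, on each edge assigned to $v$, the two ends carry the same message for that edge's path. Otherwise give it probability $0$. Put the remaining mass on state $0$. Kernels outside $U$ are arbitrary.

Every vertex of $U$ is an ancestor of $W$. So if $W$ is working, then all of $U$ is working and each path carries a constant message. Each working configuration of $W$ thus comes from exactly one configuration of $U$, and has probability $\gamma^{|U|}$.

Let $g$ be any function of the $s+2$ messages. When $I$ is working, put $\delta=\gamma^{|N|}g$, reading the messages at the first vertices of the paths. Put $\delta=0$ on the other configurations in which no variable of $N$ is $0$. The zero-sum conditions determine the remaining values.

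No proper descendant of a vertex of $N$ lies in $N$. Hence, in a nonzero term of $\mu_\delta$, a working $W$ forces $N$ to be working, then $I$, and then all of $U$. On working configurations of $W$, the margin of $\mu_\delta$ is therefore $\gamma^{|U|}g$, with the messages read at the last vertices.

Among the coordinates of $\Lambda_\theta(\delta)$ we thus find
$$\gamma^{2|U|}\big(g(1,1,z)+g(i,j,z)-g(i,1,z)-g(1,j,z)\big),$$
for $2\le i,j\le q-1$ and the $(q-1)^s$ working values of $z$. These can be prescribed freely, which gives the rank bound.

*Step 4: the rival.* Let $\theta$ be positive, give a faithful $P$, and satisfy the rank bound for every lost separation. This excludes only a null set.

The $\delta$ for which all margins of $\mu_\delta$ on $k+2$ variables vanish form a subspace $K$ of codimension at most $\binom n{k+2}q^{k+2}$. By (2), none of the finitely many maps $\Lambda_\theta$ vanishes on $K$. Choose $\delta\in K$ outside all their kernels.

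For small $\varepsilon>0$, the distribution $P+\varepsilon\mu_\delta$ violates every lost separation. By continuity it keeps every dependence of $P$. It is thus faithful to $G'$, and it has the same margins as $P$ on all sets of $k+2$ variables. ∎

### 6.2 Conditioning on at most one variable

Part (a) follows from the next proposition. Counting dimensions does not suffice here, so we build the rival explicitly.

**Proposition 5.** *Let $k\le1$, let every variable have at least two states, and let $a,b$ have depth greater than $k$. Then for almost every $\theta$ the pair is not $k$-removable.*

*Proof.* There are finitely many sets $Z\subseteq V\setminus\{a,b\}$, so we fix one and find a rival in which $a,b$ are dependent given $Z$. If $Z$ does not d-separate them, a faithful $P$ is such a rival. Assume that it does. Then $Z_0=Z\cap\mathrm{An}(a,b)$ separates them in $M(\mathrm{An}(a,b))$.

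Since the depth is positive, there is a trek $\tau$ between $a$ and $b$. Choose it directed if possible. It contains some $z\in Z_0$. Name the pair so that the part of $\tau$ from $z$ to $b$ is directed towards $b$. Then $b\notin\mathrm{An}(a)$.

*Step 1: tied vertices.* Call a set *small* if it consists of at most $k$ visible vertices. Put $\Gamma_t=M(\mathrm{An}(t,b))$. Paths may consist of one vertex.

- A vertex $t$ is *tied* if, for every small $S$ not containing $t$, there is a path from $t$ to $\mathrm{fa}(b)$ in $\Gamma_t-S$.
- $R$ is the set of $t$ such that, for every small $S$, there is a path from $\mathrm{fa}(t)$ to $\mathrm{fa}(b)$ in $\Gamma_t-S$.

Let $G_R$ be $G$ with all edges into $R$ deleted. Two vertices *touch* if they have a common ancestor in $G_R$. In particular, every vertex touches itself. We need five facts.

**(F1)** *Members of $R$ are tied, $b\in R$, and parents of members of $R\cap\mathrm{An}(b)$ are tied.* This holds because families are cliques and $|\mathrm{fa}(b)|\ge2$. Consequently, a directed path in $\mathrm{An}(b)$, stopped at its first tied vertex, lies in $G_R$.

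**(F2)** *A tied vertex $t\notin\mathrm{An}(b)$ belongs to $R$.* Only $S=\{t\}$ needs checking. The neighbours of $t$ in $\Gamma_t$ are its parents, so we can take the path for $S=\emptyset$ and delete $t$.

**(F3)** *The vertex $a$ is tied.* If $b\notin S$, this follows from the depth. If $S=\{b\}$, take a path from $a$ to $b$ in $\Gamma_a$ and delete $b$. It then ends in a parent of $b$.

**(F4)** *A hidden tied vertex is isolated in $G_R$.* It lies in no small set, so it and all its children belong to $R$.

**(F5)** *No vertex touches two distinct tied vertices $t,t'$.* Suppose that one does. We first find a path from $t$ to $t'$ in $G_R$, and an edge $p\to w$ on it, such that the path lies in $\mathrm{An}(w,b)$. By (F2), a tied vertex that is entered by an edge of $G_R$ lies in $\mathrm{An}(b)$.

If $t$ and $t'$ touch, take a trek between them in $G_R$. Each of its vertices is an ancestor of an endpoint that the trek enters. So the trek lies in $\mathrm{An}(b)$, and any of its edges will do.

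Otherwise, let $w$ be the first vertex in a topological order that touches both. No vertex touching both is a $G_R$-ancestor of $t$ or $t'$. Hence treks in $G_R$ from $t$ and from $t'$ to $w$ both enter $w$. A common vertex of these treks touches both $t$ and $t'$, so it is an ancestor of $w$, and by the choice of $w$ it equals $w$. The union of the two treks is the required path.

Deleting the edge $p\to w$ splits the path into two disjoint pieces. Any small $S$ misses one of them. That piece joins $\mathrm{fa}(w)$ to a tied vertex of $\mathrm{An}(w,b)$, which in turn is joined to $\mathrm{fa}(b)$ in $\Gamma_w-S$. So $w\in R$, although an edge of $G_R$ enters it. This contradiction proves (F5).

*Step 2: there are $k+1$ tied vertices, other than $a$ and $b$, each touching a vertex of $Z_0$.* By (F4), such vertices are visible.

Follow $\tau$ from $z$ towards $b$ up to the first tied vertex $m$. By (F1), $m$ touches $z$ and $m\ne b$. Also $m\ne a$ and $m\in\mathrm{An}(b)$. This settles $k=0$, so let $k=1$.

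Suppose first that $a\in\mathrm{An}(b)$. Some path from $a$ to $b$ in $\Gamma_b$ avoids $m$, and it contains a vertex $z'\in Z_0$. A small set not containing $z'$ misses one of the two parts into which $z'$ divides this path. Since $a$ and $b$ are tied, so is $z'$. It is the second vertex we need.

Suppose now that $a\notin\mathrm{An}(b)$. Then $a,b\in R$, and neither is an ancestor of $Z_0$, so neither touches $Z_0$. Assume that $m$ is the only tied vertex touching $Z_0$. Let $Y$ be the set of $G_R$-ancestors of $Z_0\cup\{m\}$. By the assumption and (F5), $m$ is the only tied vertex with a $G_R$-ancestor in $Y$. Hence $b\notin Y$, and every $v\in Y\setminus\{m\}$ has $v\notin R$ and $\mathrm{fa}(v)\subseteq Y$. So $Y\cup\mathrm{An}(b)$ is ancestral in $G$.

Let $v\in\mathrm{An}(b)$ have a parent $y\in Y\setminus\{m\}$. Extend $y\to v$ towards $b$ up to the first tied vertex. By (F1) this path lies in $G_R$, so it ends in $m$. Thus $v\in Y\setminus R$, and again $\mathrm{fa}(v)\subseteq Y$.

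All neighbours of $Y\setminus\{m\}$ in $M(Y\cup\mathrm{An}(b))$ therefore lie in $Y$. This gives $b\perp_G Z_0\setminus\{m\}\mid m$. We also have $b\perp_G a\mid Z_0\cup\{m\}$, because $m\in\mathrm{An}(a,b)$. Contraction and decomposition give $b\perp_G a\mid m$, contrary to the depth. This completes Step 2.

Call the $k+1$ vertices $t_0,\dots,t_k$, and put $T=\{a,b,t_0,\dots,t_k\}$.

*Step 3: a perturbation that the margins miss.* Let $Q$ be the joint law obtained by replacing the kernel of every vertex of $R$ by the uniform distribution. It factorizes over $G_R$. For $t\in T$, put $\varphi_t=\mathbf 1[t=0]-Q(t=0)$. Let $\mu$ be the margin on $V$ of $Q\prod_{t\in T}\varphi_t$.

Let $X$ be a set of $k+2$ visible vertices. The set $T$ consists of $k+3$ tied vertices. By (F5), some $t\in T$ touches no vertex of $X$ and no other vertex of $T$. Under $Q$ it is independent of all of them jointly, and $\varphi_t$ has mean zero. Hence $\mu_X=0$.

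*Step 4: a network for $P+\varepsilon\mu$.* Let $\theta$ be positive and $P$ faithful. Choose $\eta>0$ smaller than every kernel entry.

Give each $w\in R\setminus\{b\}$, with $q_w$ states, a new hidden parent $e_w$. This parent equals each state of $w$ with probability $\eta$, and equals a blank symbol otherwise. If $e_w$ is not blank, $w$ copies it. If $e_w$ is blank, $w$ uses the kernel $(\theta_w-\eta)/(1-\eta q_w)$. Summing over $e_w$ returns $\theta_w$.

Make every $e_w$, and every $t\in T\cap\mathrm{An}(b)$ other than $b$, a parent of $b$. Call the new dag $G'$. Give $b$ the kernel
$$\theta_b+\varepsilon'\,\mathbf 1[\text{no }e_w\text{ is blank}]\prod_{t\in T}\varphi_t .$$
A vertex $t\in T\setminus\mathrm{An}(b)$ belongs to $R$ by (F2), and its value in this formula is read from $e_t$. Since $\varphi_b$ sums to zero, this is a kernel for small $\varepsilon'>0$. The visible distribution is $P'=P+\varepsilon\mu$, where $\varepsilon$ is a fixed positive multiple of $\varepsilon'$.

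We check that $G'$ keeps every visible separation $x\perp_G y\mid S$ with $S$ small. Ancestor relations among old vertices are unchanged. Put $U=\mathrm{An}(\{x,y\}\cup S)$.

If $b\notin U$, each new vertex of the moral graph is attached to a single old clique, so no new connection arises. If $b\in U$, every old endpoint of a new moral edge lies in $\mathrm{fa}(b)$, in $T\cap\mathrm{An}(b)$, or in $\mathrm{fa}(w)$ for some $w\in R\cap U$. By the definitions in Step 1, those outside $S$ already lie in one component of $M(U)-S$. Again no new connection arises.

By Step 3, $P'$ and $P$ have the same independences of order at most $k$. So $P'$ is $k$-faithful to $G'$ and is a $k$-rival.

*Step 5: dependence given $Z$.* Consider the $2\times2$ minor of $P+\varepsilon\mu$ for the states $0,1$ of $a$ and $b$, with all of $Z$ in state $0$. Its derivative at $\varepsilon=0$ is a polynomial in $\theta$. We show that this polynomial is not zero.

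Join each $t_i$ to $Z_0$ by a trek in $G_R$. Every vertex of this trek touches $t_i$. By (F5), the treks are disjoint and avoid $a$ and $b$. Let a vertex that is entered by a trek edge be $0$ if its parent on the trek is $0$, and $1$ otherwise. Let all other variables be uniform and ignore their parents. For this $\theta$, the joint law equals $Q$.

The event that all of $Z$ is $0$ has some probability $p>0$, and it forces every $t_i$ to be $0$. The corresponding slice of $P+\varepsilon\mu$ is
$$p\,q^{-2}\,(1+\varepsilon c\,\varphi_a\varphi_b),\qquad c=\prod_{i=0}^k\big(1-Q(t_i=0)\big)>0.$$
Its minor is $p^2q^{-4}c\,\varepsilon$. The derivative is therefore nonzero for almost every $\theta$. For such $\theta$ and small $\varepsilon>0$, the rival $P'$ makes $a$ and $b$ dependent given $Z$. ∎

## 7 Discussion and Concluding Remarks

For $k\le1$, the edge-deletion step of r(k)CIA is optimal on almost every input. No method that reads the same margins and is safe on $k$-faithful input can assert an independence for any further pair.

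For $k\ge2$, the margins can prove far more than the tests. In network A, margins of four binary variables prove an independence between two variables that no set of fewer than about $n/17$ variables separates. A third state lowers the limit to $O(\log n)$. Both directions of the proof trace this to the $q-1$ degrees of freedom of a $q$-state distribution, which give the matrices in Lemma 3 and the messages in Proposition 4.

The reach is a best case over structures, and it concerns exact margins. We make no claim about sample size or running time. Three questions remain open: the constant in (b), the base of the logarithm in (d), and whether (a) persists when rivals must be faithful at every order.

## References

[1] C. Budroni, N. Miklin, R. Chaves: Indistinguishability of causal relations from limited marginals. arXiv:1607.08540, 2016.

[2] Causal discovery from batched marginal tables: information loss, sharp thresholds and finite-sample recovery. Preprint, arXiv:2612.47709.

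[3] R. J. Evans: Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2018. arXiv:1501.02103.

[4] M. A. Kłopotek: Restricted causal inference algorithm. arXiv, June 2017.

[5] M. Kocaoglu: Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*, 2023. arXiv:2301.09028.

[6] M. Kuroki, J. Pearl: Measurement bias and effect restoration in causal inference. *Biometrika* 101, 2014.

[7] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer: Independence properties of directed Markov fields. *Networks* 20, 1990.

[8] C. Meek: Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[9] K. Menger: Zur allgemeinen Kurventheorie. *Fundamenta Mathematicae* 10, 1927.

[10] A. Paz: *Introduction to Probabilistic Automata*. Academic Press, 1971.

[11] J. Pearl: *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[12] P. Spirtes: An anytime algorithm for causal inference. *AISTATS*, 2001.

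[13] P. Spirtes, C. Glymour, R. Scheines: *Causation, Prediction, and Search*. Springer, 1993.

[14] M. Wienöbst, M. Liśkiewicz: Recovering causal structures from low-order conditional independencies. *AAAI*, 2020. arXiv:2010.02675.
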